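# A Short Resampling Proof of the Gradient Variance Bound for Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Wu, Oh, and Gardner (2023) proved that the reparameterization gradient of black-box variational inference (BBVI) obeys the $ABC$ condition on smooth, quadratically growing targets. Their proof evaluates mixed fourth moments of the noise, separately for full-rank and mean-field families. We derive the theorem from one lemma, proved by resampling a noise coordinate and applying the triangle inequality. The argument treats all covariance parameterizations at once. It reproduces the full-rank constant $d+\kappa$ and lowers the mean-field constant from $2\kappa\sqrt d+1$ to $\kappa+1$, where $d$ is the dimension and $\kappa$ is the kurtosis of the noise.

## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) fits an approximate posterior by stochastic gradient descent (SGD). To apply the theory of SGD, one needs a bound on the second moment of the gradient estimator. The main theorem of Kim et al. (2023a, Theorem 1) supplies one in the form of the $ABC$ condition, and it allows the nonlinear scale parameterizations found in software.

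That proof follows Domke (2019). It bounds the squared parameter gradient by the squared gradient of the target times a random weight, and then integrates the weight against a quadratic. Both the weight and the integral depend on the parameterization. For mean-field families the weight also grows with the dimension, which produces a factor $\sqrt d$. This leads to a question:

> *Can the bound be proved for every parameterization at once, without computing a weighted moment?*

It can. The derivative with respect to the scale entry $C_{ij}$ is the product of the noise coordinate $u_j$ and the $i$th partial derivative of the target. If these factors were independent, $u_j$ would drop out of the second moment. Resampling $u_j$ inside the partial derivative makes them independent, and smoothness bounds the error.

This note makes two contributions.

- ❶ We give a self-contained proof of the theorem (Theorem 1) from a single lemma (Lemma 1).
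  - ➤ The parameterization enters through one integer, so there is no case analysis.
  - ➤ The only fourth-moment calculation is $\mathbb E(u^2-u'^2)^2=2(\kappa-1)$ for two independent scalar draws.
- ❷ The same proof gives a stronger statement.
  - ➤ The mean-field constant does not depend on the dimension.
  - ➤ No symmetry or third-moment condition on the noise is needed.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The matrix $\mathbf C$ has entries $C_{ij}$ and columns $c_j$.

### 2.1 Variational Family

The parameter $\lambda$ determines a location $m\in\mathbb R^d$ and a scale $\mathbf C\in\mathbb R^{d\times d}$. The variational distribution $q_\lambda$ is the law of
$$z=t_\lambda(u)=\mathbf Cu+m .$$

**Assumption 1 (Base Distribution).** The coordinates of $u$ are independent and identically distributed (i.i.d.), with $\mathbb Eu_j=0$, $\mathbb Eu_j^2=1$, and $\mathbb Eu_j^4=\kappa<\infty$.

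In particular $\kappa\ge1$. Since $z$ has mean $m$ and covariance $\mathbf C\mathbf C^\top$, every $w\in\mathbb R^d$ satisfies
$$\mathbb E\|z-w\|^2=\|m-w\|^2+\|\mathbf C\|_{\mathrm F}^2. \tag{1}$$

### 2.2 Objective and Gradient Estimator

As in Kim et al. (2023a), the negative evidence lower bound has an entropy-regularized form and a KL-regularized form:
$$F(\lambda)=\mathbb Ef_{\mathrm H}(z)-\mathrm H(q_\lambda)=\mathbb Ef_{\mathrm{KL}}(z)+\mathrm D_{\mathrm{KL}}(q_\lambda,p). \tag{2}$$
Here $f_{\mathrm H}$ is the negative log joint density, $f_{\mathrm{KL}}$ is the negative log-likelihood, $p$ is the prior, and $\mathrm H$ is the entropy. Everything is expressed in unconstrained coordinates, so any bijector is absorbed into these objects. From the second form we use only $\mathbb Ef_{\mathrm{KL}}(z)\le F(\lambda)$. Let $F^*=\inf_\lambda F(\lambda)$.

Given independent copies $u^{(1)},\dots,u^{(M)}$ of $u$, the reparameterization estimator is
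$$g_M=\frac1M\sum_{n=1}^M\nabla_\lambda f_{\mathrm H}\big(t_\lambda(u^{(n)})\big)-\nabla_\lambda\mathrm H(q_\lambda).$$
Throughout, $\lambda$ is any parameter at which these derivatives exist. The **$ABC$ condition** (Khaled & Richtárik, 2023) asks for constants $A,B,C\ge0$ such that
$$\mathbb E\|g_M\|^2\le2A\,(F(\lambda)-F^*)+B\,\|\nabla F(\lambda)\|^2+C .$$

### 2.3 Covariance Parameterizations

Fix a set $S$ of matrix positions outside which $\mathbf C$ vanishes. The vector $\lambda$ consists of $m$ and one scalar $s_{ij}$ for each $(i,j)\in S$.

**Assumption 2 (Lipschitz Entries).** For $(i,j)\in S$, we have $C_{ij}=\phi_{ij}(s_{ij})$ with $\phi_{ij}$ 1-Lipschitz.

Let $r$ be the largest number of positions of $S$ in one row. The three parameterizations of Kim et al. (2023a), with a 1-Lipschitz diagonal conditioner $\phi$, are the following special cases.

| Parameterization | $S$ | $\phi_{ij}$ | $r$ |
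|---|---|---|---|
| Mean-field | diagonal | $\phi$ | $1$ |
| Cholesky | lower triangle | $\phi$ on the diagonal, identity below it | $d$ |
| Matrix square root | all positions | identity | $d$ |

## 3 Main Results

### 3.1 Key Lemma

A function is **$L$-smooth** if its gradient is $L$-Lipschitz.

**Lemma 1.** *Under Assumptions 1 and 2, every $L$-smooth $f:\mathbb R^d\to\mathbb R$ satisfies*
$$\mathbb E\|\nabla_\lambda f(t_\lambda(u))\|^2\le(r+\kappa)\Big(\mathbb E\|\nabla f(z)\|^2+L^2\|\mathbf C\|_{\mathrm F}^2\Big).$$

*Proof sketch.* We compare $u_j\,\partial_if(z)$ with the same product after $u_j$ has been redrawn inside $z$. The new product has independent factors, so its second moments sum over $S$ to at most $r\,\mathbb E\|\nabla f(z)\|^2$. Redrawing $u_j$ moves $z$ only along $c_j$. The squared errors therefore sum to a multiple of $L^2\sum_j\|c_j\|^2=L^2\|\mathbf C\|_{\mathrm F}^2$. The full proof is in Appendix B.1.

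**Remark 1 (Tightness).** Take $f(\zeta)=\frac L2\|\zeta\|^2$, $m=0$, and the linear mean-field or matrix square root parameterization. Since $\mathbb E[u_j^2z_i^2]=\sum_kC_{ik}^2+(\kappa-1)C_{ij}^2$, the left side equals $(r+\kappa)L^2\|\mathbf C\|_{\mathrm F}^2$. This is half of the right side.

### 3.2 Upper Bound

A function $f$ with infimum $f^*$ is **$\mu$-quadratically growing** about its minimizer $\bar\zeta$ if
$$\tfrac\mu2\|\zeta-\bar\zeta\|^2\le f(\zeta)-f^*\qquad\text{for all }\zeta\in\mathbb R^d. \tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $f_{\mathrm H}$ is $L_{\mathrm H}$-smooth with a stationary point $\bar\zeta_{\mathrm H}$, and that $f_{\mathrm{KL}}$ is $\mu_{\mathrm{KL}}$-quadratically growing about $\bar\zeta_{\mathrm{KL}}$. Then, for every $K\ge r+\kappa$,*
$$
\begin{aligned}
\mathbb E\|g_M\|^2\le{}&\frac{4L_{\mathrm H}^2K}{\mu_{\mathrm{KL}}M}\,(F(\lambda)-F^*)+\|\nabla F(\lambda)\|^2\\
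&+\frac{2L_{\mathrm H}^2K}{M}\,\|\bar\zeta_{\mathrm{KL}}-\bar\zeta_{\mathrm H}\|^2+\frac{4L_{\mathrm H}^2K}{\mu_{\mathrm{KL}}M}\,(F^*-f_{\mathrm{KL}}^*).
\end{aligned}
$$

*Proof sketch.* Smoothness bounds the right side of Lemma 1 in terms of the distance to $\bar\zeta_{\mathrm H}$. Following Kim et al. (2023a), we move the center to $\bar\zeta_{\mathrm{KL}}$, apply (3), and use the nonnegativity of the KL divergence. The full proof is in Appendix B.2.

**Remark 2 (The Original Constants).** Theorem 1 of Kim et al. (2023a) is this inequality with $K=d+\kappa$ for the Cholesky and matrix square root parameterizations, and $K=2\kappa\sqrt d+1$ for mean-field. Both values are at least $r+\kappa$. For mean-field we may instead take $K=\kappa+1$, which is $4$ for Gaussian noise in every dimension.

**Remark 3 (The Growth Condition).** Kim et al. (2023a) define quadratic growth through the projection onto the set of minimizers. Their theorem, however, refers to a single point $\bar\zeta_{\mathrm{KL}}$, and their proof applies (3) at that point. The two conditions agree when the minimizer is unique. Appendix C shows that the inequality can fail under the projection condition alone, and gives a version that holds in that case.

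## 4 Related Works

**Gradient Variance Guarantees.** Domke (2019) obtained the factor $d+\kappa$ for smooth targets and the matrix square root parameterization by an exact moment calculation. Recent analyses still rely on that calculation (Labarrière et al., 2026). Kim et al. (2023a) added nonlinear conditioners, the mean-field estimate, and the passage to the $ABC$ condition. Ko et al. (2024) studied structured scale matrices for finite-sum targets whose components involve subsets of the variables. Lemma 1 needs no such structure in the target.

**Dimension Dependence of Mean-Field.** The closest result to our mean-field bound is due to Kim et al. (2025), who resolved a conjecture of Kim et al. (2023b). For smooth, strongly log-concave targets, they reduce $\sqrt d$ to $\log d$ for sub-Gaussian noise and to $d^{2/k}$ for noise with $k$ moments. They remove the dimension when the Hessian is constant, and show that spectral bounds on the Hessian alone cannot improve their analysis. That analysis controls the difference between gradient estimates at two parameter values. We bound only the second moment at one value, which is what the $ABC$ condition requires. We know of no earlier dimension-free bound on this quantity for general smooth targets.

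**Resampling Arguments.** Replacing one coordinate by an independent copy is the device behind the Efron–Stein inequality (Efron & Stein, 1981; Steele, 1986). Antisymmetric functions of an exchangeable pair are standard in Stein's method (Stein, 1986). We borrow both ideas, but use no theorem from these works.

## 5 Discussions

**Conclusions.** The $ABC$ bound for BBVI follows from one resampling step. Its dimensional factor is governed by the number of free entries in a row of the scale matrix, which is $d$ for full-rank families and $1$ for mean-field families.

**Limitations.** ❶ Like the original theorem, ours requires smoothness, quadratic growth, and a Lipschitz conditioner. ❷ It assigns the same constant to the Cholesky and matrix square root parameterizations. ❸ For full-rank families, Lemma 1 can exceed Domke's bound by a factor of two in the $\|\mathbf C\|_{\mathrm F}^2$ term. This costs nothing in Theorem 1, but matching the full-rank constants of the companion bounds in Kim et al. (2023a) uses Domke's estimate (Appendix C).

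## References

Domke, J. Provable gradient variance guarantees for black-box variational inference. *NeurIPS*, 2019. arXiv:1906.08241.

Efron, B. and Stein, C. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

Khaled, A. and Richtárik, P. Better theory for SGD in the nonconvex world. *Transactions on Machine Learning Research*, 2023.

Kim, K., Wu, K., Oh, J., and Gardner, J. R. Practical and matching gradient variance bounds for black-box variational Bayesian inference. *ICML*, 2023a. arXiv:2303.10472.

Kim, K., Oh, J., Wu, K., Ma, Y.-A., and Gardner, J. R. On the convergence of black-box variational inference. *NeurIPS*, 2023b. arXiv:2305.15349.

Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. R. Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS*, 2025. arXiv:2505.21721.

Ko, J., Kim, K., Kim, W. C., and Gardner, J. R. Provably scalable black-box variational inference with structured variational families. *ICML*, 2024. arXiv:2401.10989.

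Labarrière, H., Molinari, C., Villa, S., and Rosasco, L. SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531, 2026.

Ranganath, R., Gerrish, S., and Blei, D. Black box variational inference. *AISTATS*, 2014.

Steele, J. M. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2):753–758, 1986.

Stein, C. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

Titsias, M. and Lázaro-Gredilla, M. Doubly stochastic variational Bayes for non-conjugate inference. *ICML*, 2014.

## Appendix A. Detailed Comparison Against Kim et al. (2023a)

The original proof draws on eight lemmas, three of them imported from Domke (2019). Two of the eight are standard facts that we also use: identity (1) and the variance of a sample mean. The other six do three jobs.

- ❶ Two compute the norm of the parameter gradient exactly, with a separate formula for each parameterization.
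- ❷ One extracts a random weight, which is $1+\|u\|^2$ for full-rank and $1+(\sum_ju_j^4)^{1/2}$ for mean-field.
- ❸ Three integrate these weights against $\|z-\bar\zeta_{\mathrm H}\|^2$. The full-rank case uses vector and matrix moment identities. The mean-field case uses an expansion into three terms, each estimated separately.

Lemma 1 replaces all six, and its proof performs none of these computations. The remaining steps are inherited: measuring the gradient from a stationary point is due to Domke (2019), and switching to the KL-regularized form is due to Kim et al. (2023a).

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Write $G=\nabla f(z)$ and define $a,b,\varepsilon\ge0$ by
$$a^2=\sum_{(i,j)\in S}\mathbb E[u_j^2G_i^2],\qquad b^2=\sum_{(i,j)\in S}\mathbb E[G_i^2],\qquad\varepsilon^2=(\kappa-1)L^2\|\mathbf C\|_{\mathrm F}^2 .$$
These are finite because $\nabla f$ grows at most linearly and $\kappa<\infty$. We first show that $a\le b+\varepsilon$.

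Let $u'$ be an independent copy of $u$. Let $G^{(j)}=\nabla f\big(z+(u_j'-u_j)c_j\big)$ be the gradient after $u_j$ is replaced by $u_j'$. For $(i,j)\in S$, set
$$X_{ij}=u_jG_i-u_j'G_i^{(j)},\qquad Y_{ij}=u_jG_i^{(j)}-u_j'G_i ,$$
and give such arrays the norm $\|X\|_S=\big(\sum_{(i,j)\in S}\mathbb EX_{ij}^2\big)^{1/2}$.

Given $u_{-j}=(u_k)_{k\ne j}$, the pairs $(u_j,G)$ and $(u_j',G^{(j)})$ are i.i.d. Also, $u_j$ is independent of $G^{(j)}$, and $u_j'$ is independent of $G$. The squares $X_{ij}^2$ and $Y_{ij}^2$ have the same cross term, so
$$\|X\|_S^2=2a^2-2\tau,\qquad\|Y\|_S^2=2b^2-2\tau,\qquad\tau=\sum_{(i,j)\in S}\mathbb E\Big[\mathbb E[u_jG_i\mid u_{-j}]^2\Big]\ge0 .$$

The difference factors as $X_{ij}-Y_{ij}=(u_j+u_j')(G_i-G_i^{(j)})$. Smoothness gives $\|G-G^{(j)}\|\le L\|c_j\|\,|u_j-u_j'|$, and hence
$$\|X-Y\|_S^2\le\sum_{j=1}^dL^2\|c_j\|^2\,\mathbb E\big(u_j^2-u_j'^2\big)^2=2\varepsilon^2 .$$
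By the triangle inequality and $\|Y\|_S\le\sqrt2\,b$,
$$2a^2-2\tau\le\big(\|Y\|_S+\sqrt2\,\varepsilon\big)^2\le2(b+\varepsilon)^2-2\tau .$$
Thus $a\le b+\varepsilon$.

By the chain rule, the derivatives of $f(t_\lambda(u))$ in $m_i$ and $s_{ij}$ are $G_i$ and $\phi_{ij}'(s_{ij})\,u_jG_i$. Since $|\phi_{ij}'|\le1$,
$$\mathbb E\|\nabla_\lambda f(t_\lambda(u))\|^2\le\mathbb E\|G\|^2+a^2\le\mathbb E\|G\|^2+(b+\varepsilon)^2 . \tag{4}$$
Finally, $b^2\le r\,\mathbb E\|G\|^2$, so the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$(b+\varepsilon)^2\le(r+\kappa-1)\big(\mathbb E\|G\|^2+L^2\|\mathbf C\|_{\mathrm F}^2\big).$$
Substituting this into (4) proves the lemma. ∎

### B.2 Proof of Theorem 1

Since $\nabla f_{\mathrm H}$ grows at most linearly, we may differentiate under the expectation, and so $\mathbb Eg_M=\nabla F(\lambda)$. The entropy term is deterministic, and averaging $M$ independent samples divides the variance by $M$. Bounding the variance of one sample by its second moment and applying Lemma 1,
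$$\mathbb E\|g_M\|^2\le\|\nabla F(\lambda)\|^2+\frac KM\Big(\mathbb E\|\nabla f_{\mathrm H}(z)\|^2+L_{\mathrm H}^2\|\mathbf C\|_{\mathrm F}^2\Big). \tag{5}$$
Put $\Delta=\|\bar\zeta_{\mathrm{KL}}-\bar\zeta_{\mathrm H}\|$. Smoothness gives $\|\nabla f_{\mathrm H}(z)\|\le L_{\mathrm H}\|z-\bar\zeta_{\mathrm H}\|$, and therefore
$$
\begin{aligned}
\mathbb E\|\nabla f_{\mathrm H}(z)\|^2+L_{\mathrm H}^2\|\mathbf C\|_{\mathrm F}^2
&\le L_{\mathrm H}^2\big(\|m-\bar\zeta_{\mathrm H}\|^2+2\|\mathbf C\|_{\mathrm F}^2\big)&&\text{by (1)}\\
&\le2L_{\mathrm H}^2\big(\|m-\bar\zeta_{\mathrm{KL}}\|^2+\|\mathbf C\|_{\mathrm F}^2+\Delta^2\big)\\
&=2L_{\mathrm H}^2\big(\mathbb E\|z-\bar\zeta_{\mathrm{KL}}\|^2+\Delta^2\big)&&\text{by (1)}\\
&\le\frac{4L_{\mathrm H}^2}{\mu_{\mathrm{KL}}}\big(F(\lambda)-f_{\mathrm{KL}}^*\big)+2L_{\mathrm H}^2\Delta^2&&\text{by (3) and (2).}
\end{aligned}
$$
Insert this into (5) and write $F(\lambda)-f_{\mathrm{KL}}^*=(F(\lambda)-F^*)+(F^*-f_{\mathrm{KL}}^*)$. ∎

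## Appendix C. Additional Remarks

Nothing in this appendix is used in the proof of Theorem 1.

**Growth About a Set Is Not Enough.** Take $d=1$, Gaussian noise, a standard normal prior, and the linear scale $\mathbf C=c$, so that $L_{\mathrm H}=1$, $\bar\zeta_{\mathrm H}=0$, and $K=d+\kappa=4$. Let $f_{\mathrm{KL}}\equiv0$. Every point is a minimizer, so the projection form of quadratic growth holds with any constant, say $\mu_{\mathrm{KL}}=8$.

At $m=0$ and $c\ge1$, the random part of a one-sample gradient is $(cu,cu^2)$. Hence $\mathbb E\|g_M\|^2-\|\nabla F\|^2=3c^2/M$. On the other hand, $F-f_{\mathrm{KL}}^*=(c^2-1)/2-\log c\le c^2/2$. The inequality of Theorem 1 would then force $3c^2\le c^2+8\bar\zeta_{\mathrm{KL}}^2$. This fails for large $c$, whichever minimizer $\bar\zeta_{\mathrm{KL}}$ is fixed.

**Companion Bounds.** Let $f$ be $L$-smooth with a stationary point $\bar\zeta$, let $D=\mathbb E\|z-\bar\zeta\|^2$, and assume also that $\mathbb Eu_j^3=0$. Then
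$$\mathbb E\|\nabla_\lambda f(t_\lambda(u))\|^2\le K'L^2D,\qquad K'=\begin{cases}2\kappa+1&\text{for mean-field,}\\ d+\kappa&\text{for full-rank.}\end{cases} \tag{6}$$
For mean-field, (4) gives the factor $1+(1+\sqrt{\kappa-1})^2\le2\kappa+1$. The full-rank case is the estimate of Domke (2019). By the chain rule, the left side is at most $L^2D+L^2\sum_j\mathbb E[u_j^2\|z-\bar\zeta\|^2]$. The $j$th expectation equals $D+(\kappa-1)\|c_j\|^2$, because $z-u_jc_j$ is independent of $u_j$. Summing and using $\|\mathbf C\|_{\mathrm F}^2\le D$ gives (6).

Suppose now that $F=\mathbb Ef(z)+h(\lambda)$ with $h\ge h^*$, and that $f$ satisfies (3). Then $D\le\frac2\mu(F-f^*-h^*)$, so the estimator built from $f$ and $h$ satisfies
$$\mathbb E\|g_M\|^2\le\|\nabla F(\lambda)\|^2+\frac{2L^2K'}{\mu M}\big(F(\lambda)-f^*-h^*\big).$$
This contains Theorems 2 and 3 of Kim et al. (2023a), again with a dimension-free mean-field constant.

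**Several Minimizers.** Suppose that $f_{\mathrm{KL}}$ grows quadratically only in the distance to its set of minimizers $\mathcal Z$. Apply (6) to $f_{\mathrm H}$ and use
$$D\le2\,\mathbb E\operatorname{dist}(z,\mathcal Z)^2+2\sup_{\zeta\in\mathcal Z}\|\zeta-\bar\zeta_{\mathrm H}\|^2 .$$
The first term is at most $\frac4{\mu_{\mathrm{KL}}}(F(\lambda)-f_{\mathrm{KL}}^*)$. The inequality of Theorem 1 therefore holds with $K=K'$ and with the supremum in place of $\|\bar\zeta_{\mathrm{KL}}-\bar\zeta_{\mathrm H}\|^2$.
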